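\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\vol}{vol}

\title{\LARGE \bf Maximal basins for target formations on the circle\\
by signed barrier design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone barrier couplings split the state space of a network on the circle into regions, each the basin of one limit cycle. We ask which links should attract and which should repel in order to maximize the basin of a target formation. On every connected graph, if the intrinsic frequencies are not all equal and no two neighbors are coincident or antipodal in the target, a linear program yields a basin as large as any placement of the barriers permits. On chordal graphs, a mixture of attraction and repulsion has a basin of this size if and only if it has the greatest number of limit cycles among all such mixtures.
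\end{abstract}

\section{INTRODUCTION}

The coordination of agents whose states are phases arises in collective motion, power networks and rhythm generation; see \cite{Dorfler} for a survey. Such networks often have several attractors, so it matters what share of the initial conditions reaches the intended one. Basin sizes have been studied since \cite{Wiley}, with sharp recent results for rings of identical oscillators \cite{Groisman1,Groisman2}. The assignment of prescribed patterns is treated in \cite{Menara} for Kuramoto networks and in \cite{Lee} for a node-wise barrier law. Our starting point is the work of Mostajeran, Lee, Van Goffrier and Sepulchre \cite{MLVS}, where each link carries an increasing coupling that diverges either at separation $\pi$ (attractive) or at separation $0$ (repulsive). When the intrinsic frequencies are not all equal, their construction turns any formation without coincident or antipodal neighbors into a limit cycle. They use the choice between the two types of link to secure existence. We put a further question: Which choice gives the target the largest basin, and how many competing limit cycles does it create?

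Barriers make this a geometric problem, because the basins are the regions of an arrangement on the torus. For repulsive links, the regions correspond to acyclic orientations modulo source-to-sink flips \cite{GZ,DMR}. For attractive links, they are the winding cells of \cite{Jafarpour}, where their number is bounded; see also \cite{Ferguson}. The attractive count is left open in \cite{MLVS}. General formulas for toric arrangements \cite{Zaslavsky,ERS} apply to every mixture of the two types, but as alternating sums they do not reveal which mixture has the most regions. Likewise, the Brunn--Minkowski inequality identifies the largest possible region, but not whether a given formation can be made its attractor. To our knowledge, neither question has been addressed before.

We show that, under the two hypotheses above, the largest possible basin is attained on every connected graph (Theorem~\ref{thm:design}). For generic frequencies, exactly one choice of types attains it with reciprocal couplings (Theorem~\ref{thm:recip}). For all-to-all coupling it fills the fraction $N/2^{N-1}$ of the torus. For an odd number $N$ of equally spaced agents, this is $N!$ times what attraction alone gives. We also find the mixtures with the most limit cycles on a class containing all connected chordal and outerplanar graphs (Theorem~\ref{thm:max}). On chordal graphs they are precisely the mixtures with a basin of maximal size. Section~\ref{sec:model} sets up the model, Section~\ref{sec:count} counts limit cycles, and Section~\ref{sec:shape} solves the design problem and gives an example.

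\section{Barriers, regions, and signings}\label{sec:model}

\subsection{Monotone barrier networks}

Throughout, $\G=(\N,\E)$ is a connected simple undirected graph with $\N=\{1,\dots,N\}$, $N\ge2$, and $\N_i$ is the set of neighbors of $i$. A \emph{barrier function} is a $2\pi$-periodic function $f$ that is $C^1$ on $(-\pi,\pi)$, with $f'>0$, $f(0)=0$, and $f(\alpha)\to\pm\infty$ as $\alpha\to\pm\pi$ within this interval. A \emph{design} assigns to every edge two barrier functions $f_{ij},f_{ji}$ and an offset $\phi_{ij}=-\phi_{ji}$. The dynamics are
\begin{equation}\label{eq:sys}
\dot\theta_i=\omega_i+\sum_{j\in\N_i}f_{ij}(\theta_j-\theta_i-\phi_{ij}).
\end{equation}
An edge is \emph{attractive} if $\phi_{ij}\equiv0$ and \emph{repulsive} if $\phi_{ij}\equiv\pi$ modulo $2\pi$. A design is \emph{signed} if every edge is of one of these types, which is the setting of \cite{MLVS}. It is \emph{reciprocal} if $f_{ji}(\alpha)=-f_{ij}(-\alpha)$ on every edge.

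The \emph{barrier} of an edge is the subset of $\mathbb T^N$ where $\theta_j-\theta_i-\phi_{ij}\equiv\pi$. A \emph{region} is a component of the complement of the barriers. Each region is the image of a nonempty set
\[
P_a=\{x\in\mathbb R^N:|x_j-x_i-a_{ij}|<\pi,\ (i,j)\in\E\},
\]
where $a_{ij}=-a_{ji}\equiv\phi_{ij}\pmod{2\pi}$. The slice $Q_a=P_a\cap\{x_1=0\}$ is a bounded open convex subset of $\mathbb R^{N-1}$. Two points of $Q_a$ that agree modulo $2\pi$ have the same edge differences and therefore coincide. Thus the region, modulo common rotations, is a copy of $Q_a$. Its \emph{size}, meaning the fraction of the torus it fills, is $\vol(Q_a)/(2\pi)^{N-1}$.

We call an orbit $\{\theta+s\one:s\in\mathbb R\}$ of phase-locked states a \emph{limit cycle}, even if its frequency is zero. The following fact comes from \cite{MS,MLVS}. Since everything below rests on it, we include a direct proof.

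\begin{proposition}\label{prop:basin}
Each region is forward invariant and contains exactly one limit cycle, which attracts the whole region.
\end{proposition}

\begin{proof}
Write (\ref{eq:sys}) on $P_a$ as $\dot x=F(x)$. We first show that $\{x\in Q_a:\|F(x)\|_\infty\le r\}$ is compact for each $r$. Otherwise a sequence in this set tends to some $x\in\partial Q_a$. Call an edge tight if $|x_j-x_i-a_{ij}|=\pi$. Fix $y\in Q_a$, and among the endpoints of tight edges choose $i$ with $x_i-y_i$ largest. Every tight edge at $i$ satisfies
\[
x_j-x_i-a_{ij}\le y_j-y_i-a_{ij}<\pi,
\]
so the left side is $-\pi$. Hence $F_i\to-\infty$ along the sequence, a contradiction.

The velocity $v=\dot x$ obeys the linear consensus equation $\dot v=DF(x(t))v$, so $\|v\|_\infty$ does not increase. Modulo $\one$, the trajectory therefore stays in a compact subset of $Q_a$. There the weights $f'_{ij}$ lie between two positive constants, so $v$ converges exponentially to some $\nu\one$ \cite{Moreau}. Then $x(t)-\nu t\one$ converges to a locked state in $P_a$.

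Suppose $x,x'\in P_a$ are locked with frequencies $\nu,\nu'$ and $x-x'$ is not constant. Some agent $i$ maximizes $x_i-x_i'$ and has a neighbor that does not. Monotonicity gives $\nu=F_i(x)<F_i(x')=\nu'$. Exchanging $x$ and $x'$ gives the opposite inequality, a contradiction.
\end{proof}

\subsection{Signings}

The \emph{signing} of a signed design is the map $\sigma:\E\to\mathbb F_2$ equal to $1$ on attractive edges and $0$ on repulsive ones. The barrier of an edge is then $\theta_j-\theta_i\equiv\pi\sigma_{ij}$. Let $R_\sigma(\G)$ be the number of regions, or equivalently of limit cycles. As in \cite{MLVS}, $R_0$ and $R_\pi$ refer to the all-repulsive and all-attractive signings.

A set of edges is \emph{concurrent} if its barriers have a common point. This holds exactly when each of its cycles has an even number of attractive edges.

Rotating the agents of a set $U$ by $\pi$ exchanges the two types on the edges leaving $U$. It preserves concurrency and the number and sizes of the regions. A signing obtained in this way from the all-attractive one is a \emph{cut signing}: its repulsive edges are those leaving some $U$, possibly empty. Equivalently, every cycle has an even number of repulsive edges. This is the structural balance condition of \cite{Altafini}.

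\section{Counting limit cycles}\label{sec:count}

\subsection{Repulsive case as a lower bound}

The next proposition specializes standard facts on toric arrangements and tree expansions \cite{Zaslavsky,ERS,Crapo}.

\begin{proposition}\label{prop:count}
For every signing,
\begin{equation}\label{eq:count}
R_\sigma(\G)=\sum_A(-1)^{|A|-N+1},
\end{equation}
where $A$ runs over the concurrent edge sets with $(\N,A)$ connected. Moreover $R_\sigma(\G)\ge R_0(\G)$, with equality if and only if every cycle is concurrent.
\end{proposition}

\begin{proof}
Work modulo common rotations and use the Euler characteristic with compact supports. Each region contributes $(-1)^{N-1}$. If $A$ is concurrent and $(\N,A)$ has $\kappa$ components, its barriers meet in a torus of dimension $\kappa-1$. This has characteristic $1$ if $\kappa=1$ and $0$ otherwise. Inclusion--exclusion gives (\ref{eq:count}).

Order the edges. Call an edge outside a spanning tree $T$ active if it is the least edge of the cycle it closes. Each connected $A$ is uniquely a spanning tree $T$, namely its maximum one, together with some active edges of $T$. It is concurrent exactly when each added edge closes a concurrent cycle. So (\ref{eq:count}) counts the trees in which no active edge closes a concurrent cycle.

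Trees without active edges always count, and if all cycles are concurrent, as for $R_0$, no others do. If a cycle $C$ is not concurrent, take $e\in C$ and a spanning tree $T\supseteq C\setminus\{e\}$. List $e$ first, then $T$, then the remaining edges. The only active edge of $T$ is $e$, so $T$ counts for $R_\sigma$ and not for $R_0$.
\end{proof}

\subsection{Attractive case}

To evaluate and compare the sums (\ref{eq:count}), we read them as Mayer coefficients of a hard-core model \cite{ScottSokal}. Give each agent $i$ two \emph{states} $i^0,i^1$ and one variable $z_i$, and compute in
\[
\mathbb R[z_1,\dots,z_N]/(z_1^2,\dots,z_N^2).
\]
Inverses and logarithms of elements with constant term $1$ are finite series in this algebra. A state carries the variable of its agent. For a set $I$ of states or agents, $z^I$ is the product of their variables and $(-z)^I=(-1)^{|I|}z^I$. In particular $z^I=0$ if $I$ contains both states of an agent.

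For a graph $H$ on a set of states, whose edges we call \emph{conflicts}, put
\[
Z(H)=\sum_{I\text{ independent}}(-z)^I,\quad
\rho(H)=-[z^{\N}]\log Z(H),
\]
where $[z^{\N}]$ extracts the coefficient of $z_1\cdots z_N$. Let $H_\sigma$ be the graph in which $i^s$ and $j^t$ conflict when $(i,j)\in\E$ and $s+t=\sigma_{ij}$ in $\mathbb F_2$.

\begin{lemma}\label{lem:mayer}
For every signing, $\rho(H_\sigma)=2R_\sigma(\G)$.
\end{lemma}

\begin{proof}
Fix $S\subseteq\N$ and a set $A$ of edges within $S$, and let $(S,A)$ have $\kappa$ components. The number of ways to give each agent of $S$ a state so that all edges of $A$ are in conflict is $2^\kappa$ if $A$ is concurrent, and $0$ otherwise. By inclusion--exclusion,
\[
Z(H_\sigma)=\sum_S(-z)^S\sum_{A\text{ concurrent}}(-1)^{|A|}2^\kappa .
\]
The summand is multiplicative over components. Hence $Z(H_\sigma)=\exp(-2\sum_{S\ne\emptyset}r(S)z^S)$, where $r(S)$ is the sum (\ref{eq:count}) formed in the induced graph $\G[S]$.
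\end{proof}

Let $b_n=1,1,3,13,75,\dots$ be the ordered Bell numbers, defined by $\sum_{n\ge0} b_nt^n/n!=1/(2-e^t)$.

\begin{proposition}\label{prop:att}
If $\kappa(S)$ is the number of components of $\G[S]$, then
\[
R_\pi(\G)=-\tfrac12[z^{\N}]\log\sum_{S\subseteq\N}2^{\kappa(S)}(-z)^S .
\]
For the complete graph, $R_\pi(K_N)=b_{N-1}$.
\end{proposition}

\begin{proof}
When all edges attract, an assignment of states to $S$ has no conflict exactly when it is constant on each component of $\G[S]$. Lemma~\ref{lem:mayer} gives the formula. For $K_N$ the sum is $2e^{-t}-1$ with $t=\sum_iz_i$. Now $[z^{\N}]g(t)=g^{(N)}(0)$ for any power series $g$, and $g(t)=-\frac12\log(2e^{-t}-1)$ has derivative $1/(2-e^t)$.
\end{proof}

\subsection{Mixed case}

Let $\mathcal U$ be the class of graphs that can be built from one vertex by the following steps:
\begin{itemize}
\item[(a)] add a vertex $v$ joined to a nonempty clique $K$;
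\item[(b)] for an existing edge $(u,w)$, add a path $u,v_1,\dots,v_\ell,w$ with $\ell\ge2$ new vertices.
\end{itemize}
Step (a) alone produces all connected \emph{chordal} graphs, those whose only chordless cycles are triangles. Rings and connected outerplanar graphs also belong to $\mathcal U$. Compare the universally signable graphs of \cite{CCKV}.

We need a positivity lemma. Its first assertion is classical \cite{ScottSokal}, and the second will settle the cases of equality.

\begin{lemma}\label{lem:pos}
For any set $X$ of vertices of $H$, the ratio $Z(H-X)/Z(H)$ has nonnegative coefficients. If $Y$ is a set of vertices belonging to distinct agents and every component of $H[Y]$ meets $X$, then the coefficient of $z^Y$ is positive.
\end{lemma}

\begin{proof}
Use induction on the number of vertices. The case $X=\emptyset$ is trivial. Otherwise take $p\in X$, let $\Gamma$ be its set of neighbors, and put $H'=H-p$ and $X'=X\setminus\{p\}$. From $Z(H)=Z(H')-z_pZ(H'-\Gamma)$ and $z_p^2=0$ we get
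\[
\frac{Z(H-X)}{Z(H)}=\frac{Z(H'-X')}{Z(H')}
\left(1+z_p\frac{Z(H'-\Gamma)}{Z(H')}\right).
\]
Nonnegativity follows. If $p\notin Y$, the first factor contains $z^Y$ by induction. If $p\in Y$, let $Y_0$ be its component in $H[Y]$. The first factor contains $z^{Y\setminus Y_0}$. Every component of $H[Y_0\setminus\{p\}]$ meets $\Gamma$, so the second factor contains $z^{Y_0}$.
\end{proof}

\begin{theorem}\label{thm:max}
Let $\G\in\mathcal U$. There is a signing in which every chordless cycle, triangles included, has an odd number of attractive edges. A signing maximizes $R_\sigma(\G)$ if and only if it has this property.
\end{theorem}

\begin{proof}
Fix a construction $\G_0\subset\dots\subset\G_M=\G$. The chordless cycles created by a step are the triangles $vjh$ with $j,h\in K$ in case (a), and the cycle $uv_1\cdots v_\ell w$ in case (b). Every chordless cycle of $\G$ is created by some step.

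The required signing is built step by step. In case (b), choose the new types to give the cycle the right parity. In case (a), fix $u\in K$ and set $\sigma_{vu}=1$ and $\sigma_{vj}=\sigma_{uj}$ for $j\in K\setminus\{u\}$. Then $\sigma$ sums to $1$ on $vuj$, and has the same sum on $vjh$ as on $ujh$.

Now let $\sigma$ be arbitrary. We transform $H_\sigma$ into a graph that does not depend on $\sigma$, without ever decreasing $\rho$. Define the \emph{standard conflicts} of a step as follows:
\begin{itemize}
\item[(a)] $v^1$ conflicts with both states of every agent of $K$;
\item[(b)] $v_1^1$ conflicts with both states of $u$, $v_\ell^1$ with both states of $w$, and $v_i^s$ with $v_{i+1}^s$ for all $i<\ell$ and $s\in\mathbb F_2$.
\end{itemize}
Let $H_m$ have the conflicts of $H_\sigma$ on the edges of $\G_m$, and the standard conflicts for all steps after $m$. Thus $H_M=H_\sigma$, while $H_0$ is independent of $\sigma$.

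Fix $m\ge1$. Call an agent \emph{old} if it lies in $\G_{m-1}$, \emph{new} if step $m$ adds it, and \emph{late} otherwise. In both $H_m$ and $H_{m-1}$, a late state conflicts with both states of a given old or new agent, or with neither. Let $L$ be the set of late states in conflict with a new agent. We have
\begin{equation}\label{eq:diff}
Z(H_m)-Z(H_{m-1})=\sum_{J,S}(-z)^J(-z)^S(n-n').
\end{equation}
Here $J$ runs over the independent sets of old and late states with $z^J\neq0$, and $S$ over the sets of new agents. The numbers $n$ and $n'$ count the ways to extend $J$ to an independent set by one state of each agent of $S$, in $H_m$ and in $H_{m-1}$ respectively. If a late state in $J$ conflicts with an agent of $S$, both vanish. Otherwise the late states do not affect them.

\emph{Case (a).} Only $S=\{v\}$ and $J\cap L=\emptyset$ can contribute. Let $\Gamma_s=\{j^{s+\sigma_{vj}}:j\in K\}$ be the set of old states in conflict with $v^s$ in $H_m$. Put $\delta_s=1$ if $J$ misses $\Gamma_s$, and $\delta_s=0$ otherwise. Then $n=\delta_0+\delta_1$ and $n'=1+\delta_0\delta_1$, so
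\[
n'-n=(1-\delta_0)(1-\delta_1).
\]
Hence (\ref{eq:diff}) equals $z_v\sum(-z)^J$, summed over those $J$ that miss $L$ and meet both $\Gamma_0$ and $\Gamma_1$.

Order $\Gamma_0$ and $\Gamma_1$, and group these $J$ by their first elements $p\in\Gamma_0$ and $q\in\Gamma_1$. The states $p,q$ belong to distinct agents $j,h$. They avoid conflict exactly when $\sigma_{vj}+\sigma_{vh}+\sigma_{jh}=0$, that is, when the triangle $C=vjh$ is concurrent. The group then contributes $z^CZ(H_m-X)$. Here $X$ consists of $L$, the new states, $p$, $q$, the neighbors of $p$ and $q$, and the states preceding $p$ in $\Gamma_0$ or $q$ in $\Gamma_1$.

\emph{Case (b).} In either graph, each maximal subpath of $S$ has two assignments without internal conflict, and they differ at every agent. If the subpath contains $v_1$ and $J$ contains a state of $u$, that state excludes exactly one of them. The same holds for $v_\ell$ and $w$. So $n=n'$ unless $S$ is the whole new path, $J$ misses $L$, and $J$ contains a state $p$ of $u$ and a state $q$ of $w$.

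In that situation $n,n'\in\{0,1\}$. In $H_{m-1}$ the states must alternate along the path and equal $0$ at both ends, so $n'=1$ exactly when $\ell$ is odd. In $H_m$ we need $s_i+s_j=\sigma_{ij}+1$ on all $\ell+2$ edges of the new cycle $C$, and this already holds on $(u,w)$. So $n=1$ exactly when $\sum_C\sigma_{ij}\equiv\ell\pmod 2$. Therefore $n-n'=(-1)^\ell$ if $C$ is concurrent, and $n=n'$ if it is not. In the concurrent case, each of the two nonconflicting pairs $p,q$ contributes $z^CZ(H_m-X)$. Here $X$ consists of $L$, the new states, $p$, $q$, and the neighbors of $p$ and $q$.

\emph{Comparison.} In both cases $D=1-Z(H_{m-1})/Z(H_m)$ is a sum of terms $z^CZ(H_m-X)/Z(H_m)$. The sum is empty exactly when step $m$ creates no concurrent chordless cycle. By Lemma~\ref{lem:pos}, $D$ has nonnegative coefficients, so
\[
\rho(H_{m-1})-\rho(H_m)=[z^{\N}]\sum_{r\ge1}\frac{D^r}{r}\ge[z^{\N}]D\ge0.
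\]

Suppose the sum has a term, with data $C,p,q,X$. We show that $[z^{\N}]D>0$ by choosing a set $Y$ with one state for each agent outside $C$. Take a spanning forest of $\G_{m-1}$ with two trees, rooted at the agents of $p$ and $q$. Starting from $p$ and $q$, give every other old agent the state that conflicts with the state of its parent. The states of the children of the roots lie in $X$, so each chosen old state is joined to $X$ within $H_m[Y]$.

Give every late agent the state $1$. The states so chosen for one step are connected in $H_m$, and one of them conflicts with both states of an agent added earlier. If that agent is on $C$, the conflicting state lies in $X$. If not, it is adjacent to a state of $Y$ chosen earlier. By induction on the steps, every component of $H_m[Y]$ meets $X$, and Lemma~\ref{lem:pos} gives $[z^{\N}]D>0$.

Altogether $2R_\sigma(\G)=\rho(H_M)\le\rho(H_0)$, with equality exactly when no chordless cycle is concurrent. We have seen that such a signing exists, so $\rho(H_0)/2$ is the maximum.
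\end{proof}

\begin{corollary}\label{cor:chordal}
On a connected chordal graph, the signings with the most limit cycles are exactly the cut signings. On any connected graph with $N$ agents, every signing satisfies $R_\sigma(\G)\le b_{N-1}$, with equality exactly for the cut signings of $K_N$.
\end{corollary}

\begin{proof}
A triangle has an odd number of attractive edges if and only if it has an even number of repulsive ones. Triangles span the cycle space of a chordal graph, which gives the first claim. For the second, the barrier of an added edge is not covered by the existing barriers, so it splits some $Q_a$ and strictly increases the count. Complete $\G$ to $K_N$ and apply the first claim and Proposition~\ref{prop:att}.
\end{proof}

\begin{remark}
The change made in case (a) is a Kelmans transformation, whose effect on independence polynomials is studied in \cite{Csikvari}. Zaslavsky conjectured an analogue of the first claim of Corollary~\ref{cor:chordal} for the frustration index of chordal graphs. That conjecture has been refuted \cite{Gadouleau}, so the number of regions behaves differently from that index.
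\end{remark}

\section{Shaping the basin of a target formation}\label{sec:shape}

We now fix $\G$, the frequencies $\omega_i$, and a target formation represented by $\theta^*\in\mathbb R^N$. Put $\Delta_{ij}=\theta_j^*-\theta_i^*$ and assume, as in \cite{MLVS}, that
\begin{equation}\label{eq:gen}
\Delta_{ij}\notin\pi\mathbb Z\quad\text{for all }(i,j)\in\E .
\end{equation}
All links are to be kept. If they could be discarded, a spanning tree would leave a single region, at the price of all redundancy. We first bound the basin, then attain the bound, and then treat reciprocal couplings. Define
\[
V(\G)=\vol(Q_0)/(2\pi)^{N-1}.
\]
This is the size of the basin of synchrony for identical agents with attractive couplings.

\begin{lemma}\label{lem:BM}
For all real $a_{ij}=-a_{ji}$, we have $\vol(Q_a)\le\vol(Q_0)$. Equality holds if and only if $a_{ij}=y_j-y_i$ on $\E$ for some $y\in\mathbb R^N$.
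\end{lemma}

\begin{proof}
This is Brunn's principle for sections of a cube. Let $Q=Q_a$ be nonempty. Subtracting the defining inequalities gives $\frac12(Q-Q)\subseteq Q_0$. The Brunn--Minkowski inequality gives $\vol(\frac12(Q-Q))\ge\vol(Q)$, with equality only if $Q$ has a center of symmetry \cite{Schneider}.

If $\vol(Q)=\vol(Q_0)$, let $y$ be that center. Then $Q-y=\frac12(Q-Q)$ is an open convex subset of $Q_0$ of full volume, so $Q=y+Q_0$. On $Q_0$ each edge difference takes all values in $(-\pi,\pi)$, as one sees by displacing a single agent. On $Q$ it therefore fills the interval of length $2\pi$ centered at $y_j-y_i$, which forces $a_{ij}=y_j-y_i$. The converse follows by translation.
\end{proof}

In a signed design $a_{ij}\in\pi\mathbb Z$, so equality means $a_{ij}=\pi(k_j-k_i)$ with $k\in\mathbb Z^N$. Consequently, a signed design has a region of size $V(\G)$ if and only if its signing is a cut signing.

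Call $x=\theta^*-\pi k$, with $k\in\mathbb Z^N$, a \emph{fold} of the target if $|x_j-x_i|<\pi$ on every edge. The signing of a fold makes $(i,j)$ repulsive when $k_j-k_i$ is odd. By Proposition~\ref{prop:basin} and Lemma~\ref{lem:BM}, a signed design locks $\theta^*$ at frequency $\bar\omega$ with a basin of size $V(\G)$ if and only if it has the signing of a fold $x$ for which
\begin{equation}\label{eq:lock}
\bar\omega-\omega_i=\sum_{j\in\N_i}f_{ij}(x_j-x_i),\quad i\in\N .
\end{equation}
An arbitrary fold need not admit a solution. For instance, an agent that is ahead of all its neighbors can only be slowed down.

\begin{theorem}\label{thm:design}
Let $\G$ be connected and assume (\ref{eq:gen}).
\begin{enumerate}
\item No design, whatever its offsets, has a basin of size greater than $V(\G)$.
\item Let $\min_i\omega_i<\bar\omega<\max_i\omega_i$ with $\bar\omega\ne\omega_i$ for all $i$, and let $f^*$ be any barrier function. There is a signed design with $f_{ij}=\alpha_{ij}f^*$, $\alpha_{ij}>0$, that locks $\theta^*$ at frequency $\bar\omega$ with a basin of size $V(\G)$. Its signing is found by a linear program.
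\item If $\bar\omega\notin(\min_i\omega_i,\max_i\omega_i)$, no signed design locks $\theta^*$ at frequency $\bar\omega$ with a basin of size $V(\G)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Proposition~\ref{prop:basin} with Lemma~\ref{lem:BM}. For part 3, neighbors never have equal coordinates in a fold, by (\ref{eq:gen}). So (\ref{eq:lock}) gives $\bar\omega<\omega_i$ where $x_i$ is largest, and $\bar\omega>\omega_i$ where it is smallest.

For part 2, the numbers $\omega_i-\bar\omega$ take both signs. We can therefore choose $c\in\mathbb R^N$ with $\sum_ic_i=0$ and $\operatorname{sgn}c_i=\operatorname{sgn}(\omega_i-\bar\omega)$. Consider
\begin{equation}\label{eq:LP}
\begin{aligned}
&\text{minimize } c^\top k\ \text{ subject to } k_1=0 \text{ and}\\
&\lfloor\Delta_{ij}/\pi\rfloor\le k_j-k_i\le\lceil\Delta_{ij}/\pi\rceil,\quad(i,j)\in\E .
\end{aligned}
\end{equation}
The feasible set is bounded and contains $(\theta^*-\theta_1^*\one)/\pi$. Its vertices are integral, because incidence matrices of directed graphs are totally unimodular \cite{Schrijver}. By (\ref{eq:gen}), its integer points correspond to the folds modulo $\pi\one$. As $c^\top\one=0$, an optimal vertex gives a fold $x$ that maximizes $c^\top x$ among all folds.

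Call $U\subseteq\N$ an \emph{upper set} if $x_i>x_j$ for every edge with $i\in U$ and $j\notin U$. Let $\one_U$ be its indicator vector. Then $x-\pi\one_U$ is again a fold, since each such difference moves from $(0,\pi)$ to $(-\pi,0)$. Optimality of $x$ gives
\begin{equation}\label{eq:upper}
c^\top\one_U\ge0\quad\text{for every upper set }U .
\end{equation}
If $\omega_i<\bar\omega$, then $\{i\}$ is not an upper set, so $i$ has a neighbor $j$ with $x_j>x_i$. If $\omega_i>\bar\omega$, then $\N\setminus\{i\}$ is not an upper set, so $i$ has a neighbor $j$ with $x_j<x_i$. In either case $f^*(x_j-x_i)$ has the sign of $\bar\omega-\omega_i$.

The gains are now chosen as in \cite{MLVS}. Give the other neighbors of $i$ a small gain $\epsilon>0$, and solve the $i$th equation of (\ref{eq:lock}) for $\alpha_{ij}$. The solution is positive when $\epsilon$ is small enough.
\end{proof}

Section~\ref{sec:count} now tells us how many other limit cycles come with such a design.

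\begin{corollary}\label{cor:price}
Every signed design with a basin of size $V(\G)$ has exactly $R_\pi(\G)$ limit cycles. This is the least number over all signings if and only if $\G$ is bipartite. If $\G$ is chordal, a signed design has a basin of size $V(\G)$ if and only if it has the greatest number of limit cycles over all signings.
\end{corollary}

\begin{proof}
The signings in question are the cut signings, for which a cycle is concurrent exactly when its length is even. Apply Proposition~\ref{prop:count} and Corollary~\ref{cor:chordal}.
\end{proof}

\subsection{Using only reciprocal coupling}

The gains above depend on the direction of a link. For generic frequencies this asymmetry is unnecessary, and excluding it singles out one signing.

\begin{theorem}\label{thm:recip}
Let $\G$ be connected and assume (\ref{eq:gen}). Let $\bar\omega$ be the mean of the $\omega_i$, and suppose that no nonempty proper subset of the agents has mean frequency $\bar\omega$. Then exactly one signing admits a reciprocal design that locks $\theta^*$ with a basin of size $V(\G)$. It is given by (\ref{eq:LP}) with $c_i=\omega_i-\bar\omega$. For any odd barrier function $f^*$, one may take $f_{ij}=f_{ji}=\alpha_{ij}f^*$ with $\alpha_{ij}>0$.
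\end{theorem}

\begin{proof}
Summing (\ref{eq:sys}) shows that a reciprocal design can lock only at the mean frequency. For such a design, (\ref{eq:lock}) reads
\begin{equation}\label{eq:flow}
c=\sum_{(i,j)\in\E:\ x_i>x_j}\gamma_{ij}(e_i-e_j),
\end{equation}
where $e_i$ are the coordinate vectors and $\gamma_{ij}=f_{ji}(x_i-x_j)>0$.

Let $x$ be a fold maximizing $c^\top x$. By hypothesis, (\ref{eq:upper}) is strict for nonempty proper upper sets. For small $\epsilon>0$ it therefore still holds for $c'=c-\epsilon\sum(e_i-e_j)$, with the sum taken as in (\ref{eq:flow}). Also $c'^\top\one=0$.

Suppose $y_i\ge y_j$ on every edge with $x_i>x_j$. The superlevel sets of $y$ are upper sets, so $y$ is a multiple of $\one$ plus a nonnegative combination of their indicators. Hence $c'^\top y\ge0$. By Farkas' lemma, $c'$ is a nonnegative combination of the vectors $e_i-e_j$ in (\ref{eq:flow}). Thus (\ref{eq:flow}) has a solution with all $\gamma_{ij}\ge\epsilon$, and we set $\alpha_{ij}=\alpha_{ji}=\gamma_{ij}/f^*(x_i-x_j)$.

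Conversely, let a fold $x$ satisfy (\ref{eq:flow}) with positive $\gamma_{ij}$, and let $x'$ be any fold. On an edge with $x_i>x_j$, the difference $x_i'-x_j'$ is either $x_i-x_j$ or $x_i-x_j-\pi$. So $c^\top x'\le c^\top x$, with equality only if $x'-x$ is constant. Hence $x$ is the unique maximizer modulo $\pi\one$, and its signing is determined.
\end{proof}

\begin{remark}
Folds are height functions for one class of acyclic orientations under source-to-sink flips \cite{Propp,DMR}. The uniqueness above is a weighted version of the fact that each class has one orientation whose only source is a prescribed vertex \cite{GZ}. The Farkas step is the usual feasibility criterion for uncapacitated flows.
\end{remark}

\subsection{Example}

On $K_N$, the image of $P_0$ consists of the configurations contained in an open semicircle. Each agent is the first of such a configuration with probability $2^{1-N}$, so $V(K_N)=N/2^{N-1}$. Deleting edges enlarges $Q_0$, so this is also a lower bound for $V(\G)$ on every connected graph.

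Let $N\ge3$ be odd and take $\theta_i^*=2\pi(i-1)/N$. Every agent has neighbors on both sides, so this target can be locked using only repulsion or only attraction. Repulsion gives $(N-1)!$ congruent regions.

For attraction, put $h=(N-1)/2$ and $g_i=\pi-(\theta_{i+h}-\theta_i)$, with indices modulo $N$ and differences in $(-\pi,\pi)$. The edges $(i,i+h)$ form a Hamiltonian cycle. On the region of the target, the $g_i$ are positive and sum to $\pi$. Conversely, no two phases agree modulo $\pi$ on this simplex, so it meets no barrier. The basin thus has size $2^{1-N}/(N-1)!$, smaller than $V(K_N)$ by the factor $N!$.

Take the seven frequencies $-0.6,-0.4,\dots,0.6$ and the value $\bar\omega=0.1$ used in \cite{MLVS}, now with all-to-all links. The vector $k=(0,0,0,1,1,1,1)$ gives the fold
\[
x=\tfrac{\pi}{7}(0,2,4,-1,1,3,5).
\]
Agent $7$ leads and has $\omega_7>\bar\omega$, while agent $4$ trails and has $\omega_4<\bar\omega$. All other agents have neighbors on both sides, so (\ref{eq:lock}) is solvable. The three designs compare as follows.

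\begin{center}
\begin{tabular}{lcc}
Repulsive links & Basin size & Limit cycles\\ \hline
none & $1/46080$ & $4683$\\
all & $1/720$ & $720$\\
those leaving $\{1,2,3\}$ & $7/64$ & $4683$
\end{tabular}
\end{center}

\section{Conclusion}

When the intrinsic frequencies are not all equal, the choice between attraction and repulsion suffices to give any formation satisfying (\ref{eq:gen}) a basin as large as that of synchrony, and arbitrary offsets cannot do better. Among signed designs, the optimal ones have the fewest limit cycles on bipartite graphs and the most on chordal graphs. The number of competing attractors is therefore a poor guide to the quality of a design.

Two questions are not settled here. For identical frequencies, Theorem~\ref{thm:design} shows that signed designs cannot reach $V(\G)$ for a target satisfying (\ref{eq:gen}), and we do not know the best value. We also do not know whether Theorem~\ref{thm:max} extends to every graph that has a signing with an odd number of attractive edges on each chordless cycle. If it does, the last statement of Corollary~\ref{cor:price} holds for all connected graphs without chordless cycles of even length.

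\end{document}
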